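# Exact ℓ₀ Minimization with a Full-Spark Matrix in Polynomially Many Real Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the problem of finding the sparsest solution of $y=Px$ when the matrix $P$ may be designed but the samples $y$ are arbitrary. For all $2\le m\le n$ we give an explicit $m\times n$ integer matrix whose square submatrices are all nonsingular, together with a deterministic solver. For every real $y$, the solver lists all solutions with fewer than $m$ non-zeros. It uses $O(m^{11}+m^4\log n)$ exact arithmetic operations and comparisons, after $O(mn\log m)$ operations that build the matrix and a table of thresholds. Thus $k+1$ samples determine almost every $k$-sparse signal on every support, and confine every non-zero $k$-sparse signal to a list of at most $k$ candidates, at polynomial arithmetic cost. The result holds in the unit-cost real-number model, without a rounding instruction. The entries of the matrix are powers of two with exponentially many bits, and no claim is made about bit complexity or noise.

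**Index Terms**—Compressed sensing, ℓ₀ minimization, full spark, real-number model, maximum-likelihood decoding

## I. INTRODUCTION

Let $x\in\mathbb R^n$ have $k$ non-zeros and let $y=Px$ consist of $m$ linear samples. The ideal decoder of compressed sensing is

$$\hat x\in\arg\min\{\|z\|_0 : Pz=y\}. \tag{1}$$

Suppose that $P$ has *full spark*, meaning that any $m$ of its columns are independent. Then (1) recovers every $k$-sparse signal when $m\ge 2k$, and almost every one when $m\ge k+1$ (see [2]). However, (1) is NP-hard for general matrices [3], and the usual remedy is to take more samples and use a cheaper solver.

Moghadam and Radha [1] set out to ease this trade between samples and computation. Their hybrid scheme isolates non-zeros, reads the position of each from the phase of one complex sample, and ends with a dense linear solve. It uses about $3k\sqrt[3]{n/2k}$ real samples and relies on exact arithmetic. Peeling decoders with a similar test need $2(1+\varepsilon)k$ samples and $O(k)$ operations, for a fixed signal and with high probability [4]. Prony's method handles all signals from $2k$ samples [5]. Spatial coupling reaches $k+o(n)$ samples for random signals of known distribution [6]. None of these methods solves (1) for every $y$.

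In coding terms, (1) is maximum-likelihood decoding of the MDS code $\ker P$. Guruswami and Vardy [7] proved it NP-hard for Reed–Solomon codes, and remarked that no nontrivial useful family of codes was known to admit a polynomial-time algorithm. Generic MDS codes have lists of optimal size [8], but that theorem gives no decoder. Recent algorithms list decode Reed–Solomon codes over prime fields up to capacity [9], [10]. In our notation they run in polynomial time when $m-k$ is a fixed fraction of $n$, whereas (1) requires $m-k=1$. Exact sparse approximation is tractable for certain block-structured matrices [11], which are far from full spark. Finally, point location [12] answers (1) for any matrix in polynomially many real operations, but only after building a data structure of exponential size.

This paper shows that, in exact arithmetic, no samples need to be spent on tractability. We construct a full-spark matrix for which (1) is solved for every $y$ with polynomially many operations, preprocessing included. We know of no earlier family with this property for general $m$ and $n$. The price is the size of the entries, so the result does not give a polynomial-time Turing machine.

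Our starting point is the phase test of [1], in which a ratio of two real samples names one non-zero. We use a ratio of two *residuals*, which can name a member of the support even when nothing is isolated. The test can fail, but only if part of the support nearly explains all samples except the last. We show that such near-solutions are few, and that they can be recalled from earlier stages of the computation.

Several ingredients are borrowed. Rapidly growing weights appear in superincreasing knapsacks [13] and in power shaping for sparse recovery [14]. Here arbitrary amplitudes can cancel any such growth, which is the main difficulty. Samples are processed one at a time, as in the Berlekamp–Massey algorithm. Replacing indeterminates by fast-growing integers is standard [15], and replacing a vector by a simpler one with the same signs is in the spirit of [16]. The bound on the number of exact solutions is known for generic matrices [8]. What we need is a version for approximate solutions of widely different accuracies.

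Section II describes the matrix and the solver. Section III gives the analysis and the main theorem. Section IV contains examples, Section V concludes, and the remaining proofs are in the Appendix.

## II. GRADED PROJECTIONS

We count additions, subtractions, multiplications, divisions and comparisons of real numbers at unit cost [15], as well as operations and table look-ups on $O(\log n)$-bit indices. There is no floor function, and the only built-in constant is 1.

Let $2\le m\le n$ and $[n]=\{1,\dots,n\}$. We write $P_j$ for column $j$ and $P_T$ for the columns indexed by $T\subseteq[n]$. *Window $L$* means the first $L$ rows. The norm $\|\cdot\|$ is the largest absolute entry in the window under discussion. We abbreviate $T\cup\{j\}$ and $T\setminus\{j\}$ to $T+j$ and $T-j$.

### A. Projection Matrices

We use $mn$ *multipliers* $g_{ij}$, $n$ *nodes* $\alpha_j$, and $mn$ *thresholds* $\tau_{j,t}$. List the multipliers first, in any fixed order, followed by

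$$\alpha_1,\ \tau_{1,1},\dots,\tau_{1,m},\ \ \alpha_2,\ \tau_{2,1},\dots,\tau_{2,m},\ \ \dots,\ \ \alpha_n,\ \tau_{n,1},\dots,\tau_{n,m}.$$

Give the $e$-th parameter in this list the value $2^{D^e}$, where $D=4m^3$. The matrix is

$$P_{ij}=g_{ij}\,\alpha_j^{\,i},\qquad i\in[m],\ j\in[n]. \tag{2}$$

**Proposition 1.** *Every square submatrix of $P$ is nonsingular. The matrix and the thresholds can be computed with $O(mn\log m)$ operations.*

Let $|T|<L\le m$ and let $v$ be a vector. In window $L$ there is exactly one vector $v-P_Tx$ whose last $|T|$ entries vanish. Denote its norm by $\delta_L(v,T)$, and define the *residual*

$$\rho_L(T)=\delta_L(y,T).$$

It can be computed with $O(L^3)$ operations. It is zero exactly when the first $L$ equations have a solution supported in $T$.

### B. The Solver

For $Z\subseteq[n]$ with $1\le|Z|\le m$, put $w(Z)=\tau_{\max Z,\,|Z|}$, and put $w(\emptyset)=1$. The solver uses two tests.

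A set $U$ is *$\ell$-deep over $T$* if $T\subsetneq U$, $|U|<\ell$ and

$$w(U\setminus T)\,\rho_\ell(U)<\rho_\ell(T). \tag{3}$$

It is *minimal* if none of its proper subsets is $\ell$-deep over $T$.

For $|T|\le L-2$, the *jump index* is

$$j_L(T)=\min\{j:\ \rho_L(T)\le\tau_{j,m}\,\rho_{L-1}(T)\}, \tag{4}$$

when such a $j$ exists. It is found by binary search.

For $L=2,3,\dots,m$ in turn, the solver builds a tree, called tree $L$. Put $\ell=L-1$. A node is a pair $(T,\mathcal A)$, where $T$ is a partial support and $\mathcal A$ is a list of supersets of $T$ that need not be explored from this node. The root is $(\emptyset,\emptyset)$. Let $\mathcal E$ be the collection of all partial supports in the earlier trees. A node with $|T|=\ell$ has no children. Every other node is expanded as follows.

1. Among the sets $T\cup E$ with $E\in\mathcal E$, find those that are $\ell$-deep over $T$, and keep the inclusion-minimal ones. Discard those that contain a member of $\mathcal A$. Call the remaining family $\mathcal U$.

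2. For each $U\in\mathcal U$, create the child $(U,\mathcal A_U)$, where $\mathcal A_U=\{X\in\mathcal A:X\supseteq U\}$.

3. Let $\mathcal B$ consist of $\mathcal U$ and the members of $\mathcal A$ that lie in no $\mathcal A_U$. If $j=j_L(T)$ exists, $j\notin T$ and $T+j\notin\mathcal B$, create the child
$$\big(T+j,\ \{X+j:\ X\in\mathcal B,\ |X+j|<\ell\}\big).$$

The *output for window $L$* is obtained by solving the first $L$ equations on each partial support $T$ of tree $L$ with $\rho_L(T)=0$, and removing duplicates. Only the first $L$ samples have been read at this point.

## III. ANALYSIS OF THE SOLVER

We first replace the numerical parameters by indeterminates. We then show that the trees reach every solution, and that they are small.

Let $\mathbb K$ be the field of rational functions over $\mathbb Q$ in the parameters. Order monomials lexicographically, with later parameters more significant, and give each polynomial the sign of its leading coefficient. This makes $\mathbb K$ an ordered field, so the matrix and the solver are also defined over $\mathbb K$.

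**Lemma 1.** *For every $y\in\mathbb R^m$ there is $y^*\in\mathbb K^m$ such that the solver builds the same trees on both inputs, and the same residuals $\rho_L(T)$ vanish.*

Lemmas 2–5 are stated over $\mathbb K$, for an arbitrary $y\in\mathbb K^m$. Write $a\preceq b$ if $|a|\le c|b|$ for some rational function $c$ of the multipliers alone. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. Every non-zero element is $\asymp$ a unique Laurent monomial in the nodes and thresholds. We use three consequences:

- $a+b\preceq\max(|a|,|b|)$;
- if $a\prec b$, then $a+b\asymp b$;
- each node or threshold is $\succ$ every Laurent monomial in earlier parameters.

Call $S$ *$L$-tight* if $|S|<L$ and

$$\rho_L(S)\prec\rho_{L-1}(S-j)\qquad\text{for all } j\in S. \tag{5}$$

The support of any solution in window $L$ with fewer than $L$ non-zeros is $L$-tight. Indeed, the left side of (5) is then zero, while the right side is non-zero because $P_S$ has independent columns in window $L-1$.

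The next lemma is our counterpart of the phase test in [1]. The one after it shows that the exceptions to the test have been met before.

**Lemma 2.** *Let $S$ be $L$-tight and $T\subsetneq S$. If no subset of $S$ is $(L-1)$-deep over $T$, then $j_L(T)=\max(S\setminus T)$.*

**Lemma 3.** *Every minimal $\ell$-deep set over $T$ equals $T\cup E$, where $E$ is $L'$-tight for some $2\le L'\le\ell$.*

To count the exceptions, fix a window $\ell\le m$ and put

$$H(X)=\{h\in\mathbb K^\ell: hP_X=0\},\qquad s(X)=\dim H(X)=\ell-|X|$$

for $|X|\le\ell$. Call a set $X\supsetneq T$ with $|X|<\ell$ *firm over $T$* if there are a representation $y=P_Xx+r$ in window $\ell$ and a positive $R\succeq\rho_\ell(T)$ such that

$$(|x_i|/R)^c\succ\|r\|/R\qquad\text{for all } i\in X\setminus T\text{ and all integers } c\ge1. \tag{6}$$

**Lemma 4.**

*(a) A minimal $\ell$-deep set over $T$ is firm over $T$.*

*(b) If $X$ is firm over $T$, $T\subseteq T'$, $X\not\subseteq T'$ and $|X\cup T'|<\ell$, then $X\cup T'$ is firm over $T'$.*

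*(c) If $X_1,\dots,X_N$ are firm over $T$ and none contains another, then $H(X_1),\dots,H(X_N)$ are linearly independent subspaces of $H(T)$. In particular $\sum_a s(X_a)\le s(T)$.*

**Lemma 5.** *Tree $L$ has fewer than $L^3$ nodes, and every $L$-tight set occurs in it as a partial support.*

**Theorem 1.** *Let $P$ be the integer matrix (2), let $2\le L\le m$, and let $y\in\mathbb R^m$ be arbitrary. The output for window $L$ is exactly the set $\mathcal S$ of solutions of the first $L$ equations that have fewer than $L$ non-zeros. Given the tables of Proposition 1, it is computed with $O(L^{11}+L^4\log n)$ unit-cost operations. If the first $L$ samples are not all zero, then*

$$\sum_{x\in\mathcal S}\big(L-\|x\|_0\big)\le L-1. \tag{7}$$

*Proof.* The supports of the members of $\mathcal S$ are the inclusion-minimal sets $T$ with $\rho_L(T)=0$. By Lemma 1 we may study these sets and the trees over $\mathbb K$. The supports are $L$-tight, so Lemma 5 places them in tree $L$. Conversely, every output is a solution with fewer than $L$ non-zeros.

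If $y\ne0$ in window $L$, the supports are non-empty and pairwise incomparable. They are firm over $\emptyset$ in that window, with $r=0$. Their spaces $H$ are independent by Lemma 4(c), and all of them annihilate $y$. This gives (7).

The trees up to window $L$ have fewer than $L^4$ nodes in total. At each node, step 1 tests fewer than $L^4$ candidates at cost $O(L^3)$ each. By Lemmas 3–5, the minimal deep candidates are the minimal deep sets, and there are at most $L$ of them. They can therefore be selected within the same cost, by scanning the candidates in order of size. Step 3 adds $O(L^3+\log n)$ operations per node. The final linear solves and the removal of duplicates fit within the stated bound. ∎

**Corollary 1.** *In the unit-cost model, with $P$ as in (2):*

*(a) Problem (1) is solved for every real $y$ with $O(m^{11}+m^4\log n)$ operations. Hence a codeword of the MDS code $\ker P$ that is nearest in Hamming distance to a given real word can be found with $O(mn)$ further operations.*

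*(b) Let $\|x\|_0=k$ with $1\le k<m$. From the first $k+1$ samples, the solver finds at most $k$ vectors, one of which is $x$, with $O(k^{11}+k^4\log n)$ operations. On each support, $x$ is the only output unless its amplitudes lie in a finite union of hyperplanes.*

*Proof.* For (a), take $L=m$. If the output is empty, solving on any $m$ columns gives a sparsest solution. To decode a word, apply this to its syndrome.

For (b), the list size follows from (7). Let $S$ be the support of $x$, and let $S'\ne S$ have at most $k$ elements. For $j\in S\setminus S'$, the column $P_j$ lies outside the span of $P_{S'}$ in window $k+1$. So the amplitudes for which $S'$ also explains the samples form a proper subspace of $\mathbb R^S$. ∎

The same matrix serves every $k<m$. The count $k+1$ in (b) cannot be lowered, because any $k$ columns explain $k$ samples.

## IV. EXAMPLES

The entries of (2) are too large for simulation, so we illustrate the solver over $\mathbb K$.

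*One non-zero.* If $y$ is a non-zero multiple of $P_j$, then $\rho_2(\emptyset)/\rho_1(\emptyset)\asymp\alpha_j$, and (4) returns $j$. This is the test of [1], with a magnitude in place of a phase.

*Cancellation.* Let $y=(1,0,y_3)^T$ lie in the span of $P_a$ and $P_b$, with $a<b$. Then $y_3\asymp\alpha_a\alpha_b$, and the first two samples say nothing about the support. No set is 2-deep over $\emptyset$, and $j_3(\emptyset)=b$. Next, $\rho_2(\{b\})=1$ and $\rho_3(\{b\})\asymp\alpha_a$, so the second step returns $a$.

*A misleading ratio.* Let $a<c<b$ and $y=P_a+\epsilon P_b$, with $\epsilon=\alpha_c\alpha_a^2/\alpha_b^3$. Then $j_3(\emptyset)=c$, which is outside the support. However, $\{a\}$ is 2-deep over $\emptyset$ and was found in tree 2. Step 1 recalls it, and $j_3(\{a\})=b$.

## V. CONCLUSION

We have given an explicit full-spark matrix for which ℓ₀ minimization takes polynomially many exact real operations on every input. In this model the conflict between sample count and solver complexity that motivated [1] disappears, down to the last sample.

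The construction is not practical. Its entries have up to $2^{O(mn\log m)}$ bits, and the exponent 11 has not been optimized. We have not determined whether a full-spark matrix with entries of polynomial bit length admits a polynomial-time solver on a Turing machine. We also do not know whether the multipliers can be dropped, which would give the theorem for a Vandermonde matrix.

## VI. APPENDIX

**Proof of Proposition 1.** We first prove a *sign rule*. Suppose an integer polynomial in the parameters has degree at most $2m^2$ in each variable, and the absolute values of its coefficients sum to less than $2^{2m^3}$. Then its numerical value has the sign that it has in $\mathbb K$.

To see this, compare the leading monomial with any other, and let $e$ be the last position where their exponents differ. Their numerical ratio is at least

$$2^{D^e-2m^2(D+\dots+D^{e-1})}\ge 2^{D^e/2}\ge2^{2m^3}.$$

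So the leading term outweighs all the others together.

Each minor of $P$ is a non-zero polynomial to which the rule applies, so it is numerically non-zero. The first parameter is $2^D$, and each later one is the $D$-th power of its predecessor. Each therefore costs $O(\log m)$ multiplications. Forming (2) costs $O(mn)$ more. ∎

**Proof of Lemma 1.** Each residual is a maximum of terms $|M/\Delta|$, where $\Delta$ is a minor of $P$ (possibly the empty minor 1) and $M$ is a minor of $[y\ P]$ that uses the column $y$. Let $\mathcal F$ be the finite set of linear forms in $y$ of the types

$$M\qquad\text{and}\qquad w\Delta'M\pm\Delta M',$$

where $w$ is 1 or a threshold. The signs of these forms decide every test (3) and (4), and every equation $\rho_L(T)=0$. It suffices to find $y^*$ with the same signs as $y$.

The coefficients of a form have degree at most $2m$ in each parameter. The absolute values of all their integer coefficients sum to at most $2(m!)^2\le m^{2m}$. Hence the sign rule applies to the determinant of any $m$ forms.

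We may assume $y\ne0$. Let $C$ be the set of $z\in\mathbb R^m$ at which each form is either zero or has the same sign as at $y$. Since $\mathcal F$ contains the coordinates, $C$ is a pointed polyhedral cone. Thus $y$ is a positive combination of generators $z_1,\dots,z_p$ of extreme rays of $C$.

Each $z_q$ is annihilated by $m-1$ independent forms. After positive scaling it is plus or minus their cofactor vector. Let $z_q^*$ be the same signed cofactor vector over $\mathbb K$. For $f\in\mathcal F$, the value $f(z_q^*)$ is, up to sign, a determinant of $m$ forms. It therefore has the sign of $f(z_q)$. For fixed $f$, no two of these values have opposite signs. So $y^*=\sum_qz_q^*$ has the required signs. ∎

**Basic estimates over $\mathbb K$.** The minor of $P$ with rows $i_1<\dots<i_t$ and columns $j_1<\dots<j_t$ is $\asymp\prod_p\alpha_{j_p}^{i_p}$, because the diagonal term strictly dominates. Let $\Delta_L(T)$ be the minor of $P_T$ on the last $|T|$ rows of window $L$. It dominates every other minor of that size of $P_T$ in the window, and

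$$\Delta_L(T)\asymp\Delta_{L-1}(T)\prod_{j\in T}\alpha_j\qquad(|T|<L).$$

By Cramer's rule, $\delta_L(v,T)=\|[I\ \ Q]\,v\|$, where $[I\ \ Q]$ annihilates $P_T$ and all entries of $Q$ are $\preceq1$. Consequently

$$\delta_L(v,T)\preceq\|v-P_Tx\|\ \text{ for all }x,\qquad \rho_L(U)\preceq\rho_L(T)\ \text{ for }T\subseteq U. \tag{8}$$

Each entry of $[I\ \ Q]\,v$ is a minor of $[v\ P_T]$ divided by $\pm\Delta_L(T)$. For $j\notin T$ this gives $\delta_L(P_j,T)\asymp\Delta_L(T+j)/\Delta_L(T)$. For the $L$-th unit vector $e_L$ it gives $\delta_L(e_L,T)\asymp\Delta_{L-1}(T)/\Delta_L(T)$. So, for $|T|\le L-2$,

$$\delta_L(P_j,T)\asymp\alpha_j\,\delta_{L-1}(P_j,T),\qquad \delta_L(e_L,T)\asymp\prod_{i\in T}\alpha_i^{-1}. \tag{9}$$

Next let $j\in S$ and $|S|<L$. We claim that

$$\rho_{L-1}(S-j)\succ\rho_L(S)\ \ \text{or}\ \ \rho_L(S-j)\succ\alpha_j\rho_L(S)\quad\Longrightarrow\quad\rho_L(S-j)\asymp\alpha_j\,\rho_{L-1}(S-j). \tag{10}$$

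Write $y=P_Sx+r$ in window $L$, with $\|r\|=\rho_L(S)$. Modulo the span of $P_{S-j}$, the vector $y$ equals $x_jP_j+r$. By (8) and (9), either hypothesis forces $|x_j|\,\delta_{L-1}(P_j,S-j)\succ\|r\|$. The term $x_jP_j$ then dominates in both windows, and (9) gives (10).

Finally, let $U$ be a minimal $\ell$-deep set over $T$. Put $Z=U\setminus T$ and $R=\rho_\ell(T)$, which is positive by (3). By minimality,

$$\rho_\ell(U)<R/w(Z),\qquad \rho_\ell(U-i)\ge R/w(Z-i)\quad(i\in Z). \tag{11}$$

The parameter $w(Z)$ comes later in the list than $\alpha_i$. It also comes later than $w(Z-i)$, unless the latter is 1.

**Proof of Lemma 2.** Put $j=\max(S\setminus T)$, $S'=S-j$ and $\mu=\rho_{L-1}(S')$. Tightness gives $\mu>0$, and (10) gives $\rho_L(S')\asymp\alpha_j\mu$. The set $S'$ either equals $T$ or is not deep over $T$. Hence

$$\mu\preceq\rho_{L-1}(T)\le w(S'\setminus T)\,\mu\prec\alpha_j\mu .$$

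In window $L$, write $y=P_Tx+r+\lambda e_L$ with $\|r\|=\rho_{L-1}(T)$. For $V=T$ and for $V=S'$ we have $\rho_L(V)\succeq\alpha_j\mu\succ\|r\|$, and so $\rho_L(V)\asymp|\lambda|\,\delta_L(e_L,V)$. By (9), $\rho_L(T)\asymp\alpha_j\mu\prod_{i\in S'\setminus T}\alpha_i$. Therefore

$$\frac{\alpha_j}{w(S'\setminus T)}\ \preceq\ \frac{\rho_L(T)}{\rho_{L-1}(T)}\ \preceq\ \alpha_j\prod_{i\in S'\setminus T}\alpha_i .$$

All elements of $S'\setminus T$ are less than $j$. The ratio is thus below $\tau_{j,m}$ and above $\tau_{j',m}$ for every $j'<j$. ∎

**Proof of Lemma 3.** Let $U$ be the given set and $Z=U\setminus T$. We maintain a pair $(E,L)$ with $Z\subseteq E\subseteq U$ and $|E|<L\le\ell$, such that

$$\rho_L(E-i)\succ\alpha_i^{\,c}\rho_L(E)\qquad\text{for all }i\in Z\text{ and all integers }c\ge0. \tag{12}$$

By (11), the pair $(U,\ell)$ has this property. For $i\in Z$, (10) and (12) give

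$$\rho_{L-1}(E-i)\asymp\rho_L(E-i)/\alpha_i\succ\alpha_i^{\,c}\rho_L(E)\qquad\text{for all }c\ge0. \tag{13}$$

Suppose $E$ is not $L$-tight. Then some $j\in E$ has $\rho_{L-1}(E-j)\preceq\rho_L(E)$, and $j\notin Z$ by (13). For $i\in Z$, (8) and (13) give

$$\rho_{L-1}(E-j-i)\succeq\rho_{L-1}(E-i)\succ\alpha_i^{\,c}\rho_L(E)\succeq\alpha_i^{\,c}\rho_{L-1}(E-j).$$

So $(E-j,L-1)$ again satisfies (12). The process ends at an $L'$-tight set $E$ with $T\cup E=U$. Since $E$ is non-empty, $L'\ge2$. ∎

**Proof of Lemma 4.** (a) Use the notation of (11), and write $y=P_Ux+r$ with $\|r\|=\rho_\ell(U)$. For $i\in Z$, (8) gives $\rho_\ell(U-i)\preceq\max(|x_i|\alpha_i^m,\|r\|)$, while (11) gives $\rho_\ell(U-i)\succ\|r\|$. Hence

$$|x_i|/R\succeq\frac1{\alpha_i^m\,w(Z-i)}.$$

Every power of the right side is $\succ1/w(Z)>\|r\|/R$.

(b) Keep the same $r$ and $R$, extend $x$ by zeros, and use (8).

(c) Define the derivations $\partial_{li}=\alpha_i^{-l}\,\partial/\partial g_{li}$ of $\mathbb K$. The matrix $\partial_{li}P$ has a 1 in position $(l,i)$ and zeros elsewhere. Differentiating a polynomial with respect to a multiplier creates no new monomials in the nodes and thresholds. By the quotient rule, $\partial_{li}f\preceq f$ for all $f\in\mathbb K$.

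Let $\pi$ send a row vector of length $\ell$ to the element of $H(T)$ with the same first $\ell-|T|$ entries. The rows of $[I\ \ Q]$ form a basis of $H(T)$, so $\pi$ is a projection with $\|\pi v\|\preceq\|v\|$. For $i\notin T$, define a $\mathbb K$-linear map $J_i$ on $H(T)$ by

$$J_ih=\pi\big((h\cdot\partial_{li}y)_{l\le\ell}\big).$$

Suppose $X\supseteq T$, $y=P_Xx+r$ and $h\in H(X)$, and set $x_i=0$ for $i\notin X$. Differentiating and using $hP_X=0$ gives $h\cdot\partial_{li}y=x_ih_l+h\cdot\partial_{li}r$. Thus

$$\|J_ih-x_ih\|\preceq\|h\|\,\|r\|. \tag{14}$$

Taking $X=T$ shows that $\|J_ih\|\preceq\rho\|h\|$ on all of $H(T)$, where $\rho=\rho_\ell(T)$.

Now suppose the spaces are dependent. After discarding some of them, $\sum_{a=1}^Nh_a=0$ with $0\ne h_a\in H(X_a)$ and $N\ge2$. Let $x^a,r^a,R_a$ witness the firmness of $X_a$. For $i\in X_a\setminus T$ we have $|x_i^a|\succ\|r^a\|$. So (14) gives $\|J_ih_a\|\asymp|x_i^a|\,\|h_a\|$, and hence $x_i^a\preceq\rho$. Induction on $c$ now shows, for $i_1,\dots,i_c\notin T$, that

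$$\|J_{i_1}\cdots J_{i_c}h_a-x^a_{i_1}\cdots x^a_{i_c}\,h_a\|\preceq\|h_a\|\,\|r^a\|\,\rho^{c-1}. \tag{15}$$

Number the sets so that $a=1$ maximizes $\|h_a\|\,\|r^a\|$. For each $b\ne1$ choose $i_b\in X_1\setminus X_b$. Then $i_b\notin T$ and $x^b_{i_b}=0$. Apply the product of these $c=N-1$ maps $J_{i_b}$ to the relation $\sum_ah_a=0$. In (15), every main term vanishes except the one with $a=1$. Therefore

$$\prod_{b\ne1}|x^1_{i_b}|\preceq\|r^1\|\,\rho^{c-1}\preceq\|r^1\|\,R_1^{c-1}.$$

The smallest factor on the left violates (6). ∎

**Proof of Lemma 5.** We use induction on $L$, with $\ell=L-1$. By Lemma 3 and the induction hypothesis, every minimal $\ell$-deep set over $T$ is a candidate in step 1. For $L=2$ there are no deep sets. So $\mathcal U$ consists exactly of the minimal $\ell$-deep sets over $T$ that contain no member of $\mathcal A$.

*Completeness.* Let $S$ be $L$-tight. Say that a node $(T,\mathcal A)$ *admits* $S$ if $T\subseteq S$ and $S$ contains no member of $\mathcal A$. The root admits $S$. Consider a node that admits $S$ and has $T\ne S$.

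If $S$ contains a deep set over $T$, it contains a minimal one $U$. Then $U\in\mathcal U$, and the child $(U,\mathcal A_U)$ admits $S$. Otherwise Lemma 2 gives $j_L(T)\in S\setminus T$, and $S$ contains no member of $\mathcal B$. The child of step 3 is then created and admits $S$. Partial supports grow strictly, so we reach a node with $T=S$.

*An invariant.* At every node, $\mathcal A$ consists of pairwise incomparable sets that are firm over $T$ in window $\ell$. This holds at the root. If it holds at a node, then $\mathcal B$ has the same property, by its construction and Lemma 4(a). By Lemma 4(c), the spaces $H(X)$ with $X\in\mathcal B$ are independent, and

$$\sum_{X\in\mathcal B}s(X)\le s(T). \tag{16}$$

The lists of the children are firm by Lemma 4(b). The lists $\mathcal A_U$ inherit incomparability. They are also pairwise disjoint, since a common member $X$ of $\mathcal A_U$ and $\mathcal A_{U'}$ would give $0\ne H(X)\subseteq H(U)\cap H(U')$. In step 3, the retained spaces $H(X+j)\subseteq H(X)$ are non-zero and independent. So the retained sets $X+j$ are distinct and incomparable, and the invariant is preserved.

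*Size.* Put $F(s)=s(s+1)/2$ and

$$\Psi(T,\mathcal A)=F(s(T))-\sum_{X\in\mathcal A}F(s(X)).$$

If $s=s(T)\ge1$, each $s(X)$ is at most $s-1$ and their sum is at most $s$. So the subtracted sum is at most $s^2/2$, and the integer $\Psi$ is at least 1. The same holds for $\Psi(T,\mathcal B)$. If $s(T)=0$, then $\Psi=0$.

Because the lists $\mathcal A_U$ are disjoint,

$$\Psi(T,\mathcal A)=\Psi(T,\mathcal B)+\sum_{U\in\mathcal U}\Psi(U,\mathcal A_U).$$

By (16), the child of step 3 has potential at most

$$F(s-1)-\sum_{X\in\mathcal B}F(s(X)-1)=\Psi(T,\mathcal B)-s+\sum_{X\in\mathcal B}s(X)\le\Psi(T,\mathcal B).$$

Thus the total potential does not increase from one depth to the next. Each depth has at most $F(\ell)$ nodes with $s\ge1$, and such nodes occur at no more than $\ell$ depths. Each of them has at most one child with $s=0$. The tree therefore has at most $2\ell F(\ell)=\ell^2(\ell+1)<L^3$ nodes. ∎
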